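\documentclass[10pt,onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[noadjust]{cite}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\Din}{\calD_{\mathsf{in}}}
\newcommand{\Dto}{\calD_{\mathsf{to}}}
\newcommand{\bfr}{\mathbf{r}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

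\title{\LARGE\bf Inverse Learning-Based Regulation with Oscillatory Inputs:\\
Data Requirements from the Zero Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many noise-free samples are needed to certify that the output of an unknown nonlinear system can be held within $\delta$ of zero forever.
We consider single-input single-output NARX systems of relative degree one whose inverse model lies in the RKHS of a Mat\'ern kernel of smoothness $\nu>1$.
The zero-output motions are assumed to lie inside the operating region and to have a controllable linearization.
The smallest certifying dataset is then characterized by a covering number of approximate zero-output trajectories, and the upper bound is attained by kernel interpolation with reference selection.
If the zero dynamics preserve volume on a compact $d$-dimensional manifold, then $O(\delta^{-d/\max\{\nu,d\}})$ samples suffice.
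This exponent never exceeds one and is sharp in the worst case.
If the zero dynamics are attracted to a quasi-periodic $d$-torus, the exponent is $d/\max\{\nu,d+1\}$ for almost every frequency vector, whereas certifying the exact zero-output motion requires the exponent $d/\nu$.
In that case, small nonzero references substitute for $d+1$ derivatives of prior smoothness.
\end{abstract}

\section{Introduction}\label{sec:intro}

A data-driven controller is most useful when its guarantee can be checked on the data from which it was built.
For linear systems, the datasets that permit such a check are well understood \cite{Waarde20}.
For nonlinear systems under a smoothness prior, a sample is informative only about its surroundings, so guarantees are usually derived from density conditions.
Examples include coverings of the constraint set for invariance \cite{Strong25}, small fill distance for kernel-based predictive control \cite{Bold26}, and high data density along a reference for Gaussian process tracking \cite{Lederer23}.
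Where sample counts are given, as in \cite{Strong25,Koochakzadeh26}, their exponent typically grows with the dimension.

Jang \emph{et al.} \cite{Jang26} recently proposed a controller for nonlinear autoregressive exogenous (NARX) systems that has two ingredients: a kernel interpolant of the \emph{inverse model}, and a rule that \emph{selects references} among the recorded outputs.
Their design is motivated by systems whose input must keep oscillating for the output to stay near zero.
Their verifiable condition has one part for reaching the band $|y|\le\delta$ and one for staying in it, and they recommend adding data until the latter holds.
This raises a question about the second part.
Once the output is in the band, is there any reason to request a reference other than zero, and how many samples does staying there take?

In this paper, we show that nonzero references can change the exponent of the data requirement.
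An oscillating input may fill a $d$-dimensional manifold, and certifying this motion with a Mat\'ern kernel of smoothness $\nu>1$ takes on the order of $\delta^{-d/\nu}$ samples.
However, references of size $\delta$ act as a weak control on the zero dynamics.
They can close the motion into a periodic one, and the inverse model is then needed only along a single loop.

Specifically, let $N(\delta)$ be the size of the smallest noise-free dataset that certifies some invariant set with $|y|\le\delta$.
Assume that the zero-output motions are interior to the operating region and have a controllable linearization.
We prove the following, with constants that may depend on the system.
\begin{itemize}
\item $N(\delta)$ is bounded on both sides by covering numbers of trajectories with small output (Theorem~\ref{thm:char}). It stays bounded as $\delta\to0$ exactly when the zero dynamics have a periodic orbit in the operating region.
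\item If the zero dynamics preserve volume on a compact $d$-manifold, then $N(\delta)=O(\delta^{-d/\max\{\nu,d\}})$ (Theorem~\ref{thm:vol}). For $\nu=5/2$ and $d=10$, this replaces $\delta^{-4}$ by $\delta^{-1}$.
\item For quasi-periodic zero dynamics in the sense of Assumption~\ref{asm:qp}, which covers attracting tori, we give a two-sided formula for every frequency vector (Theorem~\ref{thm:qp}). The exponent is $d/\max\{\nu,d+1\}$ for almost all of them, and exceptional ones show that the preceding exponent is sharp.
\item For badly approximable frequencies, online learning does not improve the rate when the settling time is counted as data (Theorem~\ref{thm:online}). If in addition the torus is attracting and $\nu\le d+1$, an explicit sampling procedure attains the rate without knowing the torus or its frequencies (Theorem~\ref{thm:alg}).
\end{itemize}

The closest work in spirit is \cite{Ouyang26}, where Hamiltonian recurrence reduces the data that suffice for reaching a target.
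Our task is invariance, and we also prove lower bounds.
The use of small controls to sustain a periodic motion goes back to \cite{Ott90}, and our sampling procedure resembles the delayed feedback of \cite{Pyragas92}.
Lengths of closed $\epsilon$-pseudo-orbits are studied in \cite{Richeson08}, where the general bound is $O(\epsilon^{-d})$.
We obtain $O(\epsilon^{-1})$ for volume-preserving maps by adapting the isoperimetric idea used in \cite{Burago17} for incompressible flows.
The kernel estimates of Section~\ref{sec:err} use standard techniques \cite{Wu93,Wendland04}, and related indistinguishability arguments for reachability appear in \cite{Huang26}.

Section~\ref{sec:prob} states the problem and Section~\ref{sec:err} collects the error bounds.
The main results are in Section~\ref{sec:main}.
Section~\ref{sec:ex} constructs polynomial systems that satisfy the assumptions, and Section~\ref{sec:concl} discusses what remains open.

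\emph{Notation:}
The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$.
We write $\calB(x,r)$ for a closed ball and $[A]_r$ for the closed $r$-neighborhood of a set $A$.
A set $X$ is $r$-dense for $A$ if $A\subset[X]_r$.
Vectors are stacked as $[v;w]$, and $v_{[s,t]}:=[v(s);\cdots;v(t)]$.
Let $\bbT^d:=\bbR^d/\bbZ^d$ and $\langle\theta\rangle:=\min_{p\in\bbZ^d}\|\theta-p\|_\infty$.
The letter $C$ denotes positive constants that may change between occurrences and never depend on $\delta$ or on the dataset.
We write $A\asymp B$ if $B/C\le A\le CB$.
All statements concern sufficiently small $\delta>0$.

\section{Problem Formulation}\label{sec:prob}

As in \cite{Jang26}, consider a system of known order $n\ge2$ with scalar input and output,
\begin{equation}\label{eq:sys}
y(t+1)=f(\zeta(t),u(t)),\qquad \zeta(t):=[y_{[t-n+1,t]};u_{[t-n+1,t-1]}]\in\bbR^{2n-1}.
\end{equation}
The augmented state evolves as $\zeta(t+1)=S(\zeta(t),y(t+1),u(t))$, where the known map $S$ drops the oldest output and input and appends the new ones.
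The system is operated with $\zeta(t)$ in a compact set $\calZ$ and $y(t+1)\in\calY:=[-1,1]$.
Its inverse model $c$ satisfies $f(\zeta,c([y^+;\zeta]))=y^+$ on $\calY\times\calZ$.

Let $k$ be a Mat\'ern kernel of smoothness $\nu>1$ on $\bbR^{2n}$.
Its reproducing kernel Hilbert space (RKHS) $\calH_k$ is the Sobolev space $H^{\nu+n}(\bbR^{2n})$ with an equivalent norm \cite{Wendland04}.
Hence every $g\in\calH_k$ is $C^1$, with $\sup\|\nabla g\|\le C\|g\|_{\calH_k}$.
For known $\Gamma,\mu>0$, define the model class
\begin{equation}\label{eq:class}
\calM:=\big\{g\in\calH_k \;\big|\; \|g\|_{\calH_k}\le\Gamma,\ \ \partial g/\partial y^+\ge\mu\ \text{on}\ \calY\times\calZ\big\}.
\end{equation}
The constants $\Gamma$ and $\mu$ play the role of the norm and Lipschitz bounds in \cite{Jang26}.
The \emph{response} of $g\in\calM$ to an input $u$ at $\zeta\in\calZ$ is the unique $y^+\in\calY$ with $g([y^+;\zeta])=u$.
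Any requirement on a response includes its existence.

\begin{asm}\label{asm:prior}
The inverse model $c$ belongs to $\calM$ and satisfies both inequalities in \eqref{eq:class} strictly.
\end{asm}

A dataset is a finite set $\calD=\{(\xi_i,u_i)\}$ with distinct $\xi_i=[y_i^+;\zeta_i]\in\calY\times\calZ$ and $u_i=c(\xi_i)$, possibly from separate experiments.
Let $\Din:=\{\xi_i\}$ and $\Dto:=\{y_i^+\}$, and let $\calM(\calD)$ consist of the models in $\calM$ that interpolate $\calD$.
With $\hat c$ the minimum-norm interpolant in $\calH_k$, the controller of \cite{Jang26} has the form
\begin{equation}\label{eq:ctrl}
u(t)=\hat c([y_{\mathrm r}(t+1);\zeta(t)]),\qquad y_{\mathrm r}(t+1)\in\Dto .
\end{equation}
So that the lower bounds do not depend on this form, the following definition allows any input.

\begin{defn}\label{def:cert}
A dataset $\calD$ \emph{certifies} $\delta$ on a nonempty set $\calA\subset\calZ$ if, for every $\zeta\in\calA$, there is an input $u$ to which every $g\in\calM(\calD)$ has a response $y^+$ with $|y^+|\le\delta$ and $S(\zeta,y^+,u)\in\calA$.
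We denote by $N(\delta)$ the least size of a dataset that certifies $\delta$ on some set.
\end{defn}

Our aim is to determine $N(\delta)$ as $\delta\to0$.
To this end, regard the next output $r$ as the control variable and put
\[
\Phi(\zeta,r):=S(\zeta,r,c([r;\zeta])),\qquad G(\zeta):=\Phi(\zeta,0).
\]
These maps are globally defined, $C^1$, and Lipschitz.
The map $G$ is the \emph{zero dynamics}.
Let $\Phi^j(\zeta,\bfr)$ be the state after $j$ steps of $\Phi$ driven by $\bfr=[r_0;r_1;\cdots]$.
Let $\Lambda$ be the union of all bi-infinite orbits of $G$ contained in $\calZ$, which is a compact invariant set.

\begin{asm}\label{asm:ctrb}
The set $\Lambda$ is nonempty and lies in the interior of $\calZ$.
For some $\ell\in\bbN$, the matrix $D_\bfr\Phi^\ell(\zeta,0)$ has full row rank at every $\zeta\in\Lambda$.
\end{asm}

The rank condition is controllability of the linearization along the zero-output motions.
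No minimum-phase property is required.
Assumptions~\ref{asm:prior} and~\ref{asm:ctrb} are in force throughout Sections~\ref{sec:err} and~\ref{sec:main}, where we write
\[
h:=\delta^{1/\nu}.
\]
Note that $\delta/h\to0$ as $\delta\to 0$.

\section{Inverse Model Error Bounds}\label{sec:err}

\subsection{A verifiable condition}

The power function $P(\xi)$ is the largest value of $|g(\xi)|$ over all $g\in\calH_k$ of norm at most one that vanish on $\Din$.
It is computable as $P(\xi)^2=k(\xi,\xi)-\mathbf k(\xi)^\top\mathbf K^{-1}\mathbf k(\xi)$, where $\mathbf K=[k(\xi_i,\xi_j)]$ and $\mathbf k(\xi)=[k(\xi_i,\xi)]$.
Every $g\in\calM(\calD)$ satisfies $|g(\xi)-\hat c(\xi)|\le\Gamma P(\xi)$ \cite{Wendland04}.
Put $e(\xi):=\Gamma P(\xi)/\mu$.
We say that $\calD$ \emph{passes the test} on $\calA\subset\calZ$ if, for each $\zeta\in\calA$, there is $r\in\Dto$ such that $\xi=[r;\zeta]$ satisfies
\begin{equation}\label{eq:test}
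|r|+e(\xi)\le\delta\qquad\text{and}\qquad \calB\big(S(\zeta,r,\hat c(\xi)),\,e(\xi)\big)\subset\calA .
\end{equation}
The test involves only the data and the prior.
By the slope bound in \eqref{eq:class} and the intermediate value theorem, every $g\in\calM(\calD)$ responds to $\hat c(\xi)$ with an output within $e(\xi)$ of $r$.
A dataset that passes the test on a nonempty set therefore certifies $\delta$, and it does so with controller \eqref{eq:ctrl}.

The following lemma shows that $e(\xi)$ is controlled by the samples near $\xi$ alone.

\begin{lem}\label{lem:power}
There is $a_0\in(0,1]$ such that, if $\Din$ is $a_0s$-dense for $\calB(\xi,s)$, then $e(\xi)\le Cs^\nu$.
\end{lem}

\begin{proof}
Fix an integer $m>\nu$.
By scaling and equivalence of norms, polynomials $p$ of degree less than $m$ satisfy $\sup_{\calB(\xi,2s)}\|\nabla p\|\le (C/s)\sup_{\calB(\xi,s)}|p|$.
For small $a_0$, this gives $\sup_{\calB(\xi,s)}|p|\le2\max|p(\xi_i)|$, where the maximum is over $\xi_i\in\calB(\xi,2s)$.
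The Hahn--Banach theorem provides weights on these points with $\sum|w_i|\le2$ and $p(\xi)=\sum w_ip(\xi_i)$ for all such $p$.
Taylor's formula then yields
\[
\Big|1-\sum w_i\exp\big(\mathrm i\,\omega^\top(\xi_i-\xi)\big)\Big|\le C\min\{1,s\|\omega\|\}^m\qquad\forall\omega\in\bbR^{2n}.
\]
If $g$ vanishes on $\Din$, then $g(\xi)=g(\xi)-\sum w_ig(\xi_i)$.
Fourier inversion and the Cauchy--Schwarz inequality give
\[
|g(\xi)|^2\le C\|g\|_{\calH_k}^2\int_{\bbR^{2n}}\min\{1,s\|\omega\|\}^{2m}\|\omega\|^{-2\nu-2n}\,\mathrm d\omega\le Cs^{2\nu}\|g\|_{\calH_k}^2. \qedhere
\]
\end{proof}

\subsection{A necessary condition}

Conversely, no input is safe far from the samples.

\begin{lem}\label{lem:bump}
There is a constant $C_0$ with the following property.
If every $g\in\calM(\calD)$ responds to some common input $u$ at $\zeta\in\calZ$ with an output of magnitude at most $\delta$, then $\|\zeta-\zeta_i\|\le C_0h$ for some $i$.
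\end{lem}

\begin{proof}
Let $y^+$ be the response of $c$, and let $\xi=[y^+;\zeta]$.
Take a smooth $\psi$ supported in the unit ball with $\psi(0)=1$.
For $s\le1$, the functions $\psi_s:=s^\nu\psi((\cdot-\xi)/s)$ are uniformly bounded in $H^{\nu+n}(\bbR^{2n})$, and so their gradients are uniformly bounded.
By Assumption~\ref{asm:prior}, $g:=c+b\psi_s\in\calM$ for some $b>0$ independent of $\xi$ and $s$.

Let $L_c$ be a Lipschitz constant common to $\calM$, and take $s=C_0h$ with $C_0:=(3L_c/b)^{1/\nu}$.
If $\|\zeta-\zeta_i\|>s$ for all $i$, then $g\in\calM(\calD)$, so its response $y'$ satisfies $|y'|\le\delta$.
Since $g([y';\zeta])=u=c(\xi)$, we obtain $3L_c\delta=bs^\nu=g(\xi)-g([y';\zeta])\le2L_c\delta$, a contradiction.
\end{proof}

\section{Data Requirements of Inverse Learning-Based Control}\label{sec:main}

We first reduce the problem to one about trajectories.
We then solve that problem for two classes of zero dynamics, and finally describe how to collect the data.

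\subsection{Abstract characterization}

An \emph{$\epsilon$-trajectory} is a sequence $(\zeta(t))_{t\ge0}$ in $\calZ$ with $\zeta(t+1)=\Phi(\zeta(t),r(t))$ and $|r(t)|\le\epsilon$ for all $t$.
Let $\cov(\epsilon,h)$ be the least number of balls of radius $h$ whose union contains some $\epsilon$-trajectory.
Fix $L\ge1$ such that
\[
\|\Phi^j(\zeta,\bfr)-\Phi^j(\zeta',\bfr')\|\le L(\|\zeta-\zeta'\|+\|\bfr-\bfr'\|_\infty)\qquad\text{for }j\le\ell .
\]
Assumption~\ref{asm:ctrb} enters through the following steering property.

\begin{lem}\label{lem:steer}
There are $a_1>0$ and $K\ge1$ such that $[\Lambda]_{2a_1}\subset\calZ$ and the following holds.
If $\zeta\in[\Lambda]_{2a_1}$, $\|\bfr\|_\infty\le a_1$, and $\Delta:=\|z-\Phi^\ell(\zeta,\bfr)\|\le a_1$, then $\Phi^\ell(\zeta,\bfr')=z$ for some $\bfr'$ with $\|\bfr'-\bfr\|_\infty\le K\Delta$.
\end{lem}

\begin{proof}
On a compact neighborhood of $\Lambda$, the matrix $D_\bfr\Phi^\ell(\zeta,0)$ has a right inverse $W_\zeta$ of norm at most some $K/2$.
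If $a_1$ is small, uniform continuity shows that the map $v\mapsto v+z-\Phi^\ell(\zeta,\bfr+W_\zeta v)$ has a derivative of norm at most $1/2$ on $\calB(0,2a_1)$.
It is thus a contraction of $\calB(0,2\Delta)$ into itself.
Its fixed point $v$ gives $\bfr'=\bfr+W_\zeta v$.
\end{proof}

The next proposition builds a verifiable invariant set around a single trajectory.

\begin{prop}\label{prop:tube}
For each $\gamma\in(0,1)$, there is $a>0$ with the following property.
Let $\bar\zeta$ be a $\gamma\delta$-trajectory in $[\Lambda]_{a_1}$, and suppose that
\begin{enumerate}
\item[(i)] $\Din$ is $ah$-dense for the $h$-neighborhood of $\{[0;\bar\zeta(t)]\}_{t\ge0}$;
\item[(ii)] $\Dto$ is $a\delta$-dense for $[-\delta,\delta]$.
\end{enumerate}
Then $\calD$ passes the test on a finite union of balls that contains every $\bar\zeta(t)$.
\end{prop}

\begin{proof}
Put $\rho:=(1-\gamma)\delta/(2KL)$ and $\rho_j:=(2L)^{j-\ell}\rho$ for $0\le j\le\ell$.
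Take a multiple $t\ge0$ of $\ell$ and a point $p\in\calB(\bar\zeta(t),\rho)$.
By Lemma~\ref{lem:steer}, the references of $\bar\zeta$ at times $t,\dots,t+\ell-1$ can be changed by at most $KL\|p-\bar\zeta(t)\|$ so as to steer $p$ to $\bar\zeta(t+\ell)$.
Denote the new references by $r_j$ and the resulting states by $p=p_0,p_1,\dots,p_\ell$.
Then $|r_j|\le(1+\gamma)\delta/2$.

Let $\calA'$ be the union of the balls $\calB(p_j,\rho_j)$ over all such $t$ and $p$ and all $0\le j<\ell$.
It also contains $\calB(p_\ell,\rho_\ell)$, because every point of that ball is a starting point of the next block.
The set $\calA'$ lies within $C\delta$ of the trajectory, so $\calA'\subset\calZ$.
Since $\delta/h\to0$, condition (i) with $a\le a_0/2$ allows us to apply Lemma~\ref{lem:power} with $s=ah/a_0$.
Hence
\[
e([r;\zeta])\le Ca^\nu\delta\qquad\forall\zeta\in\calA',\ |r|\le\delta,
\]
where $C$ does not depend on $a$.

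For $\zeta\in\calB(p_j,\rho_j)$ with $j<\ell$, choose $r\in\Dto$ with $|r-r_j|\le a\delta$, and let $\xi=[r;\zeta]$.
For small $a$, we have $|r|+e(\xi)\le\delta$.
Moreover, $|\hat c(\xi)-c(\xi)|\le\mu e(\xi)$, so every point of the ball in \eqref{eq:test} is within
\[
L\rho_j+La\delta+(1+\mu)e(\xi)\le\tfrac32L\rho_j=\tfrac34\rho_{j+1}
\]
of $p_{j+1}$.
The inequality holds for small $a$ because $\rho_0/\delta$ is a positive constant.
That ball therefore lies in the bounded set $\calA'':=\{z\mid\calB(z,\rho_0/4)\subset\calA'\}$.
Taking $p=\bar\zeta(t)$ shows that $\calA''$ also contains the trajectory.
Cover $\calA''$ by finitely many balls of radius $\rho_0/4$ centered in $\calA''$.
Their union $\calA$ satisfies $\calA''\subset\calA\subset\calA'$, so the test is passed on $\calA$.
\end{proof}

Together with Lemma~\ref{lem:bump}, this characterizes $N(\delta)$.

\begin{thm}\label{thm:char}
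For each $\gamma\in(0,1)$, there is a constant $C$ such that
\[
\cov(\delta,h)/C\;\le\;N(\delta)\;\le\;C\cov(\gamma\delta,h).
\]
The upper bound is attained by a dataset that passes the test \eqref{eq:test}.
\end{thm}

\begin{proof}
A set on which $\calD$ certifies $\delta$ contains a $\delta$-trajectory, since $c\in\calM(\calD)$.
By Lemma~\ref{lem:bump}, the set is covered by $|\calD|$ balls of radius $C_0h$, and hence by $C|\calD|$ balls of radius $h$.

For the upper bound, note that for small $\delta$ every $\delta$-trajectory eventually stays in $[\Lambda]_{a_1}$.
Otherwise, there would be $\delta_i$-trajectories, with $\delta_i\to0$, that are outside $[\Lambda]_{a_1}$ at times $t_i\to\infty$.
Shifting time by $t_i$ and passing to a diagonal subsequence would give a bi-infinite orbit of $G$ in $\calZ$ through a point outside $\Lambda$.

Now let $\bar\zeta$ be a tail in $[\Lambda]_{a_1}$ of a trajectory attaining $\cov(\gamma\delta,h)$.
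The neighborhood in (i) lies in $\calY\times\calZ$ and is covered by $\cov(\gamma\delta,h)$ balls of radius $2h$.
A maximal $ah$-separated subset of it satisfies (i) and has at most $C\cov(\gamma\delta,h)$ points.
A bounded number of further samples at points $[r;\bar\zeta(0)]$ gives (ii), and Proposition~\ref{prop:tube} applies.
\end{proof}

\begin{cor}\label{cor:per}
If $G$ has a periodic orbit in $\calZ$, then $N(\delta)$ is bounded as $\delta\to0$.
Otherwise $N(\delta)\to\infty$.
\end{cor}

\begin{proof}
A periodic orbit is a $0$-trajectory with finitely many states.
Conversely, suppose that $\cov(\delta,h)\le m$ along a sequence $\delta\to0$.
Two of the first $m+1$ states of an optimal trajectory are then within $2h$ of each other, and a subsequential limit yields a periodic orbit.
\end{proof}

In applications it is easier to perturb the state than the reference.
An \emph{$\epsilon$-chain} is a sequence $(x(t))_{t\ge0}$ with $\|x(t+1)-G(x(t))\|\le\epsilon$ for all $t$.
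From now on, $a$ is the constant of Proposition~\ref{prop:tube} for $\gamma=1/2$.

\begin{prop}\label{prop:chain}
There is a constant $C_1\ge1$ with the following property.
Let $x$ be a $(\delta/C_1)$-chain in $[\Lambda]_{a_1/2}$.
If $\Din$ is $ah$-dense for the $2h$-neighborhood of $\{[0;x(t)]\}_{t\ge0}$ and (ii) holds, then $\calD$ passes the test on a set containing $x(0)$.
If the chain is covered by $m$ balls of radius $O(h)$, there is such a dataset of size $O(m)$.
\end{prop}

\begin{proof}
An $\epsilon$-chain satisfies $\|x(t+j)-G^j(x(t))\|\le C\epsilon$ for $j\le\ell$.
For each multiple $t$ of $\ell$, apply Lemma~\ref{lem:steer} with $\bfr=0$ to steer $x(t)$ to $x(t+\ell)$.
This produces a $C\epsilon$-trajectory that starts at $x(0)$ and stays within $C\epsilon$ of the chain.
Choose $C_1$ so that $C\epsilon\le\delta/2$ for $\epsilon=\delta/C_1$, and apply Proposition~\ref{prop:tube}.
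The samples are counted as in the proof of Theorem~\ref{thm:char}.
\end{proof}

\subsection{Volume-preserving zero dynamics}

Let $M$ be a compact connected Riemannian manifold of dimension $d\ge1$ without boundary, with volume normalized to one.
The following theorem requires no ergodicity, mixing, or arithmetic condition.

\begin{thm}\label{thm:vol}
Suppose that $G\circ\phi=\phi\circ F$, where $\phi:M\to\Lambda$ is Lipschitz and $F:M\to M$ is continuous and preserves volume.
Then
\[
N(\delta)\le C\delta^{-d/\max\{\nu,d\}}\le C/\delta .
\]
The bound is attained by a dataset that passes the test on a set containing any prescribed point of $\phi(M)$.
\end{thm}

\begin{proof}
Fix $x\in M$.
The orbit of $\phi(x)$ is covered by $Ch^{-d}$ balls of radius $h$, so Proposition~\ref{prop:chain} gives the bound $C\delta^{-d/\nu}$.
It remains to prove the bound $C/\delta$.

We use the isoperimetric inequality on $M$ \cite{Chavel01}: there is $b>0$ such that every set of volume $v\in(0,1/2]$ has perimeter at least $bd\,v^{(d-1)/d}$.
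Let $A\subset M$ be nonempty and compact, and put $v(s):=\vol[A]_s$.
By the coarea formula, $(v^{1/d})'\ge b$ for almost all $s>0$ with $v(s)\le1/2$.
Hence
\begin{equation}\label{eq:iso}
\vol[A]_\epsilon\le\tfrac12\quad\Longrightarrow\quad(\vol[A]_\epsilon)^{1/d}\ge(\vol A)^{1/d}+b\epsilon .
\end{equation}
Define compact sets by
\[
A_0=B_0=\{x\},\qquad A_{t+1}=[F(A_t)]_\epsilon,\qquad B_{t+1}=F^{-1}([B_t]_\epsilon).
\]
If each application of $F$ may be followed by a jump of size at most $\epsilon$, then $A_t$ is the set reachable from $x$ in $t$ steps, and $B_t$ is the set from which $x$ is reachable in $t$ steps.

Since $\vol F(A)\ge\vol A$ and $\vol F^{-1}(A)=\vol A$, the volumes of both sequences are nondecreasing.
By \eqref{eq:iso}, both exceed $1/2$ at $T=\lceil1/(b\epsilon)\rceil$.
Thus $A_T\cap B_T\ne\emptyset$, and $x$ can be brought back to itself in $2T$ steps.
For $\epsilon=\delta/C$, repeating this loop and applying $\phi$ gives a $(\delta/C_1)$-chain in $\Lambda$ with $O(1/\delta)$ distinct points.
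Proposition~\ref{prop:chain} now applies.
\end{proof}

\begin{rem}\label{rem:ideal}
Suppose that $\phi$ is bi-Lipschitz and that the orbit of $x$ is dense in $M$.
If the certified set is required to contain the exact zero-output motion from $\phi(x)$, then by Lemma~\ref{lem:bump} the samples must be $C_0h$-dense for $\phi(M)$.
This forces $|\calD|\ge\delta^{-d/\nu}/C$, and Proposition~\ref{prop:tube} attains this order.
The savings in Theorems~\ref{thm:vol} and~\ref{thm:qp} thus come from deliberately leaving that motion.
\end{rem}

\subsection{Quasi-periodic zero dynamics}

We now consider systems whose regulating input oscillates with a frequency vector $\alpha\in\bbR^d$.
Put $\lambda_j:=\exp(2\pi\mathrm i\alpha_j)$.

\begin{asm}\label{asm:qp}
There are Lipschitz maps $\phi:\bbT^d\to\Lambda$, $Z:\bbR^{2n-1}\to\mathbb C^d$, and $V:\bbR^{2n-1}\to\bbR$ such that $G(\phi(\theta))=\phi(\theta+\alpha)$ and, for all $\zeta\in\calZ$,
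\begin{equation}\label{eq:diss}
E(\zeta):=\sum_{j=1}^d\Big(|Z_j(G(\zeta))-\lambda_jZ_j(\zeta)|+(|Z_j(\zeta)|^2-1)^2\Big)\le V(\zeta)-V(G(\zeta)).
\end{equation}
\end{asm}

The $Z_j$ are complex amplitudes, and \eqref{eq:diss} says that deviations from a unit-amplitude rotation are summable along orbits in $\calZ$.
The main instance is an \emph{attracting torus}.
By this we mean that $\Lambda=\phi(\bbT^d)$ for a $C^1$ embedding $\phi$ with $G(\phi(\theta))=\phi(\theta+\alpha)$, and that for some $J\in\bbN$,
\begin{equation}\label{eq:attr}
\dist(G^J(\zeta),\Lambda)\le\tfrac14\dist(\zeta,\Lambda)\qquad\forall\zeta\in\calZ .
\end{equation}
Indeed, let $Z_j$ be a bounded Lipschitz extension of $\phi(\theta)\mapsto\exp(2\pi\mathrm i\theta_j)$.
Then $E$ is Lipschitz and vanishes on $\Lambda$, so \eqref{eq:diss} holds with $V=C\sum_{j=0}^{J-1}\dist(G^j(\cdot),\Lambda)$.

The following lemma limits how quickly small references can shift the phase.

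\begin{lem}\label{lem:return}
Under Assumption~\ref{asm:qp}, there is $C_2\ge1$ such that every $\delta$-trajectory satisfies
\[
\langle q\alpha\rangle\le C_2\big(q\delta+\|\zeta(t+q)-\zeta(t)\|\big)\qquad\forall t\ge0,\ q\in\bbN .
\]
\end{lem}

\begin{proof}
Take $t=0$ and put $\omega:=q\delta+\|\zeta(q)-\zeta(0)\|$.
Since $\|\zeta(s+1)-G(\zeta(s))\|\le L\delta$, summing \eqref{eq:diss} gives $\sum_{s<q}E(\zeta(s))\le C\omega$.
Consequently $\sum_{s<q}|Z_j(\zeta(s+1))-\lambda_jZ_j(\zeta(s))|\le C\omega$, and so $|Z_j(\zeta(q))-\lambda_j^qZ_j(\zeta(0))|\le C\omega$.
As $Z_j$ is Lipschitz, it follows that
\[
|1-\lambda_j^q|\,|Z_j(\zeta(0))|\le C\omega .
\]
If $|Z_j(\zeta(0))|\ge1/2$ for all $j$, the claim follows from $|1-\lambda_j^q|\ge4\langle q\alpha_j\rangle$.
Otherwise $C\omega\ge E(\zeta(0))\ge9/16$, and the claim holds because $\langle q\alpha\rangle\le1/2$.
\end{proof}

The answer is expressed through two arithmetic quantities,
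\[
Q(\epsilon):=\min\{q\in\bbN\mid\langle q\alpha\rangle\le q\epsilon\},\qquad
R(T,\rho):=\#\{q\in\bbZ\mid |q|\le T,\ \langle q\alpha\rangle\le\rho\}.
\]
The first is the shortest period obtainable by detuning the frequencies by at most $\epsilon$.
The second counts near returns, which allow samples to be reused.
Recall that $\alpha$ is \emph{badly approximable} if $\inf_{q\in\bbN}q^{1/d}\langle q\alpha\rangle>0$.
Such vectors exist in every dimension \cite{Schmidt80}.

\begin{thm}\label{thm:qp}
Under Assumption~\ref{asm:qp}, for any $\alpha\in\bbR^d$,
\begin{equation}\label{eq:formula}
\frac1C\,\frac{Q(C\delta)+h/\delta}{R(h/\delta,h)}\;\le\;N(\delta)\;\le\;C\,\frac{Q(\delta/C)+h/\delta}{R(h/\delta,h)} .
\end{equation}
The upper bound is attained by a dataset that passes the test on a set containing any prescribed point of $\phi(\bbT^d)$.
In particular:
\begin{enumerate}
\item[(a)] If $\alpha$ is badly approximable, then $N(\delta)\asymp\delta^{-d/\max\{\nu,d+1\}}$.
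\item[(b)] For almost every $\alpha$, $\ \lim_{\delta\to0}\log N(\delta)/\log(1/\delta)=d/\max\{\nu,d+1\}$.
\item[(c)] If $\alpha_d$ is a Liouville number and, when $d\ge2$, $(\alpha_1,\dots,\alpha_{d-1})$ is badly approximable, then
\[
\limsup_{\delta\to0}\ \log N(\delta)/\log(1/\delta)=d/\max\{\nu,d\}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Lower bound.}
Consider the first $T:=\max\{Q(2C_2\delta),\lceil h/\delta\rceil\}$ states of a $\delta$-trajectory.
If two of them, $q\ge1$ steps apart, lie in one ball of radius $h$, then $\langle q\alpha\rangle\le C_2(q\delta+2h)$ by Lemma~\ref{lem:return}.
Since $q<T$, either $q\le h/\delta$ or $\langle q\alpha\rangle>2C_2q\delta$.
In both cases $q\le2h/\delta$, and hence $\langle q\alpha\rangle\le4C_2h$.
Each ball is therefore visited at most $R(2h/\delta,4C_2h)$ times.

The integers counted here correspond to points $(q,q\alpha-p)$, with $p\in\bbZ^d$, of the box $[-2h/\delta,2h/\delta]\times[-4C_2h,4C_2h]^d$.
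Split this box into a bounded number of boxes with sides at most $h/\delta,h,\dots,h$.
Taking differences shows that each contains at most $R(h/\delta,h)$ of the points.
Thus $\cov(\delta,h)\ge T/(CR(h/\delta,h))$, and Theorem~\ref{thm:char} applies.

\emph{Upper bound.}
Let $\epsilon=\delta/C\le\delta$ and $q=Q(\epsilon)$.
Choose $p\in\bbZ^d$ with $\|\alpha-p/q\|_\infty\le\epsilon$, and set $\theta_t:=\theta_0+tp/q$ for $t\in\bbZ$, where $\theta_0$ is arbitrary.
For large $C$, the sequence $\phi(\theta_t)$ is a $q$-periodic $(\delta/C_1)$-chain.
Take a maximal set $I\subset\{0,\dots,q-1\}$ such that $\langle\theta_s-\theta_{s'}\rangle>4h$ for distinct $s,s'\in I$.
The chain is covered by $|I|$ balls of radius $O(h)$.

If $j$ is counted by $R(h/\delta,h)$, then $\langle\theta_{s+j}-\theta_s\rangle\le h+|j|\epsilon\le2h$.
The integers $s+j$, for $s\in I$ and such $j$, are therefore pairwise distinct.
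They lie in $[-h/\delta,\,q-1+h/\delta]$, so $|I|\,R(h/\delta,h)\le q+2h/\delta$.
Proposition~\ref{prop:chain} completes the proof of \eqref{eq:formula}.

\emph{Parts (a) and (b).}
Suppose that $\langle q\alpha\rangle\ge bq^{-\tau}$ for all $q\in\bbN$, where $b>0$.
We claim that, for small $\epsilon$ and $h$,
\begin{equation}\label{eq:arith}
\epsilon^{-1/(1+\tau)}/C\le Q(\epsilon)\le C\epsilon^{-d\tau/(1+\tau)},\qquad
(1+Th^d)/C\le R(T,h)\le C(1+Th^{1/\tau}).
\end{equation}
The first inequality is immediate.
For the second, Dirichlet's theorem gives, for each $m\in\bbN$, an integer $1\le q\le m^d$ with $\langle q\alpha\rangle\le1/m$.
Then $q\ge(bm)^{1/\tau}$, so $\langle q\alpha\rangle/q\le Cm^{-1-1/\tau}$, and we take $m=\lceil C\epsilon^{-\tau/(1+\tau)}\rceil$.
The third follows by distributing the points $q\alpha$, $0\le q\le T$, among $\lceil1/h\rceil^d$ equal cubes of $\bbT^d$ and taking differences.
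The fourth holds because distinct integers counted by $R(T,h)$ differ by at least $(b/(2h))^{1/\tau}$.

For badly approximable $\alpha$ we may take $\tau=1/d$, and \eqref{eq:formula} becomes
\[
N(\delta)\asymp\frac{\delta^{-d/(d+1)}+h/\delta}{1+h^{d+1}/\delta}.
\]
If $\nu\le d+1$, then $h^{d+1}\le\delta$, and the first terms dominate both the numerator and the denominator.
Otherwise the second terms dominate, and the ratio is of order $h^{-d}$.
This proves (a).
By the Borel--Cantelli lemma, almost every $\alpha$ admits every $\tau>1/d$.
Letting $\tau\downarrow1/d$ in the exponents obtained from \eqref{eq:arith} proves (b).

\emph{Part (c).}
The spacing argument, applied to the first $d-1$ coordinates, gives $R(h/\delta,h)\le C(1+h^d/\delta)$.
For $d=1$ this bound is trivial.
Since $\alpha_d$ is Liouville, there are fractions $p/m$ such that $0<\eta:=|\alpha_d-p/m|\to0$ and $\log m/\log(1/\eta)\to0$.
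For $1\le q\le1/(2m\eta)$, the distance from $q\alpha_d$ to $m^{-1}\bbZ$ equals $q\eta$, so $\langle q\alpha\rangle\ge q\eta$.
Hence $Q(\eta/2)\ge1/(2m\eta)$.
Taking $\delta=\eta/(2C)$, with the constant of \eqref{eq:formula}, we obtain
\[
N(\delta)\ge\frac{1}{Cm(\delta+h^d)}=\delta^{-d/\max\{\nu,d\}+o(1)}
\]
along this sequence.
The reverse inequality is Theorem~\ref{thm:vol}, since rotations preserve volume.
\end{proof}

\begin{rem}
Under the condition $\calA_\delta^0\subset\calA_\delta^1$ of \cite[Theorem~2]{Jang26}, the closed loop eventually stays in $|\calD|$ balls of radius at most $\delta$, whatever the kernel.
If it also stays in $\calZ$, the pigeonhole principle and Lemma~\ref{lem:return} give $|\calD|\ge Q(3C_2\delta)$.
In case (a), that condition thus needs at least $\delta^{-d/(d+1)}/C$ samples, and the test \eqref{eq:test} has a strictly smaller exponent when $\nu>d+1$.
\end{rem}

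Definition~\ref{def:cert} does not let the controller learn during operation.
The next theorem allows this, and treats the full regulation problem of \cite{Jang26} from a given initial state.
Measurements taken before the settling time $\kappa$ serve as additional samples, so we count them as data.
Let $N^*(\delta)$ be the least value of $|\calD|+\kappa$ over all datasets and all causal deterministic controllers that, for every $g\in\calM(\calD)$, keep the state in $\calZ$ and ensure $|y(t)|\le\delta$ for all $t\ge\kappa$.

\begin{thm}\label{thm:online}
Let Assumption~\ref{asm:qp} hold with $\alpha$ badly approximable.
Fix $\zeta(0)$ whose orbit under $G$ stays in $\calZ$ and converges to $\phi(\bbT^d)$.
Then $N^*(\delta)\asymp\delta^{-d/\max\{\nu,d+1\}}$, and controller \eqref{eq:ctrl} attains this order with $\kappa$ independent of $\delta$.
\end{thm}

\begin{proof}
Following $G$ and then applying Lemma~\ref{lem:steer} gives a finite path in $\calZ$ from $\zeta(0)$ to a point of $\phi(\bbT^d)$, with outputs in $\calY$.
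This path does not depend on $\delta$.
Add its transitions to the dataset constructed in Theorem~\ref{thm:qp} for that point, which preserves the hypotheses of Proposition~\ref{prop:chain}.
Since $\hat c$ interpolates the data, controller \eqref{eq:ctrl} makes every consistent model follow the path exactly, after which \eqref{eq:test} applies.
This proves the upper bound.

For the lower bound, run any such controller on the true system and fix $t\ge\kappa$.
Every model consistent with $\calD$ and with the first $t$ transitions produces the same history.
It therefore receives the same input $u(t)$, and its response has magnitude at most $\delta$.
By Lemma~\ref{lem:bump}, $\zeta(t)$ is within $C_0h$ of some $\zeta_i$ or of some $\zeta(s)$ with $s<t$.

Put $m:=|\calD|+\kappa$, and consider $\zeta(\kappa),\dots,\zeta(\kappa+m)$.
Either one of these $m+1$ states is within $C_0h$ of an earlier one among them, or two of them are within $C_0h$ of the same one of the $m$ points $\zeta_i,\zeta(0),\dots,\zeta(\kappa-1)$.
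In both cases, Lemma~\ref{lem:return} gives $1\le q\le m$ with $\langle q\alpha\rangle\le C(q\delta+h)$.
Hence $m^{-1/d}\le C(m\delta+h)$, which implies $m\ge\min\{\delta^{-d/(d+1)},h^{-d}\}/C$.
\end{proof}

\subsection{Explicit data collection}

The upper bounds so far assert that a small dataset exists.
For an attracting torus, one can also be found without knowing $c$, $\phi$, or $\alpha$.
We assume that samples can be requested at chosen points $\xi\in\calY\times\calZ$, so that one evaluation of $G$ costs one sample.
Let $L_\phi\ge1$ be a bi-Lipschitz constant of $\phi$ for the flat metric $\mathrm d$ on $\bbT^d$.
Algorithm~\ref{alg:pursuit} waits for a near return, and then lets the orbit pursue its own past in small steps.

\begin{algorithm}[t]
\caption{Data collection by pursuit}\label{alg:pursuit}
\begin{algorithmic}[1]
\Require $\delta$, the constants $J,L_\phi,C_1,a$, and a state whose orbit under $G$ stays in $\calZ$
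\State Set $\epsilon\gets\delta/C_1$, and write $H:=G^J$
\State Apply $H$ to the given state $\lceil\log_2(1/\delta)\rceil$ times to obtain $x_0$
\State Compute $x_{t+1}=H(x_t)$ up to the first $q\ge1$ with $\|x_q-x_0\|\le q\epsilon/(16L_\phi^2)$\label{line:stop}
\State Set $z_0\gets x_q$. For $0\le t<q$, let $z_{t+1}$ be the point of $\calB(H(z_t),\epsilon)$ closest to $x_{t+1}$
\State Sample as in Proposition~\ref{prop:chain} around the points $G^j(z_t)$, $0\le j<J$, $0\le t<q$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:alg}
For an attracting torus, Algorithm~\ref{alg:pursuit} requests at most $C(Q(\delta/C)+\log(1/\delta))$ samples in total, and the resulting dataset passes the test on a nonempty set.
If $\alpha$ is badly approximable and $\nu\le d+1$, this number is $O(N(\delta))$.
\end{thm}

\begin{proof}
By \eqref{eq:attr} and Lipschitz continuity, if $z\in\calZ$ and $\|z-\phi(\theta)\|\le\sigma$, then there is $\theta'$ with
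\begin{equation}\label{eq:phase}
\|H(z)-\phi(\theta')\|\le\sigma/4,\qquad \mathrm d(\theta',\theta+J\alpha)\le C\sigma .
\end{equation}
We have $\dist(x_0,\Lambda)\le C\delta^2$.
Iterating \eqref{eq:phase} and summing the geometric series gives phases $\bar\theta_t=\bar\theta_0+tJ\alpha$ with $\|x_t-\phi(\bar\theta_t)\|\le C\delta^2$ for all $t$.
Hence Line~\ref{line:stop} stops at some $q\le Q(\delta/C)$.
For every $\rho>0$, the integers $j$ with $\langle j\alpha\rangle\le\rho$ have bounded gaps.
It follows that $Q(s)=o(1/s)$ as $s\to0$, and so $q\epsilon\to0$ as $\delta\to0$.

Fix a small constant $\eta\in(0,1)$.
We show by induction that, until $z_t$ meets $x_t$, there are phases $\theta_t$ with
\begin{equation}\label{eq:ind}
\|z_t-\phi(\theta_t)\|\le\eta\epsilon,\qquad
g_t:=\mathrm d(\theta_t,\bar\theta_t)\le\frac{(q-2t)\epsilon}{8L_\phi}.
\end{equation}
For $t=0$, take $\theta_0=\bar\theta_q$ and use the stopping rule.
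Suppose that \eqref{eq:ind} holds at $t$.
If $D:=\|H(z_t)-x_{t+1}\|\le\epsilon$, the sequences meet at $t+1$.
Otherwise $z_{t+1}=(1-s)H(z_t)+sx_{t+1}$ with $s:=\epsilon/D<1$.

Take $\theta'$ from \eqref{eq:phase}, so that $g':=\mathrm d(\theta',\bar\theta_{t+1})\le g_t+C\eta\epsilon$.
The distance $\|\phi(\theta')-\phi(\bar\theta_{t+1})\|$ lies between $D/2$ and $2D$, which gives $\epsilon/(2L_\phi)\le sg'\le2L_\phi\epsilon$.
Let $\theta_{t+1}$ lie at the fraction $s$ of a shortest segment from $\theta'$ to $\bar\theta_{t+1}$.
For small $\eta$, we get $g_{t+1}=g'-sg'\le g_t-\epsilon/(4L_\phi)$.
With $\omega$ the modulus of continuity of the derivative of $\phi$,
\[
\|(1-s)\phi(\theta')+s\phi(\bar\theta_{t+1})-\phi(\theta_{t+1})\|\le sg'\,\omega(g').
\]
Since $g'\le Cq\epsilon\to0$, we obtain $\|z_{t+1}-\phi(\theta_{t+1})\|\le\eta\epsilon/4+C\delta^2+2L_\phi\epsilon\,\omega(g')\le\eta\epsilon$ for small $\delta$.
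This proves \eqref{eq:ind}.

The bound on $g_t$ is negative at $t=q$, so the sequences meet by then, and they coincide afterwards.
Thus $z_q=x_q=z_0$.
The points $G^j(z_t)$ therefore form a periodic $\epsilon$-chain of period $Jq$ within $C\epsilon$ of $\Lambda$.
Proposition~\ref{prop:chain} applies with $O(q)$ further samples.
The last claim follows from \eqref{eq:arith} and Theorem~\ref{thm:qp}(a).
\end{proof}

\section{Examples}\label{sec:ex}

We show that the assumptions are met by input-affine polynomial systems, for every $d$ and $\nu>1$ and every $\alpha$ such that $1,\alpha_1,\dots,\alpha_d$ are rationally independent.
Each of the cases (a)--(c) of Theorem~\ref{thm:qp} contains such vectors.
In particular, the exponent in Theorem~\ref{thm:vol} cannot be lowered.

Let $n=2d+2$ and $\lambda_0\in\{1,1/2\}$.
The real polynomial $\chi(z):=(z-\lambda_0)\prod_{j=1}^d(z-\lambda_j)(z-\bar\lambda_j)$ has distinct roots.
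For a polynomial $p(z)=\sum p_iz^i$, write $p[u](t):=\sum p_iu(t-2d-1+i)$.
For $0\le j\le d$, define $Z_j(\zeta(t)):=\chi_j[u](t)$, where $\chi_j(z):=\chi(z)/(z-\lambda_j)$.
By Lagrange interpolation, $(Z_0,Z_1,\dots,Z_d)\in\bbR\times\mathbb C^d$ are linear coordinates for the past inputs.
Given a real polynomial $w$ in these coordinates, consider
\begin{equation}\label{eq:ex}
y(t+1)=\chi[u](t)-w(\zeta(t)),\qquad\text{so that}\qquad Z_j^+=\lambda_jZ_j+w+y^+ .
\end{equation}
The inverse model is a polynomial with $\partial c/\partial y^+=1$.
After multiplication by a smooth cutoff equal to one near $\calY\times\calZ$, it satisfies Assumption~\ref{asm:prior} for $\mu<1$ and large $\Gamma$.

Put $\rho_j:=|Z_j|^2-1$ for $1\le j\le d$.
Let $\mathcal T$ be the torus on which $\rho$, $Z_0$, and the past outputs vanish.
In both examples below, $w=0$ on $\mathcal T$, so $G$ rotates $\mathcal T$ by $\alpha$.

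The rank condition holds on $\mathcal T$ whenever the linearized zero dynamics of the $Z$ coordinates are invertible there.
Indeed, the linearization of $w$ in \eqref{eq:ex} acts as a state feedback, and the roots of $\chi$ are distinct, so the first $2d+1$ references can assign the linearized $Z$ coordinates arbitrarily.
The next $n$ references assign the past outputs, and invertibility preserves the freedom in $Z$.

\subsection{A system that must oscillate}

Take $\lambda_0=1$ and $w=Z_0^2+\|\rho\|^2$.
Let $\calZ$ be any compact set with $\mathcal T$ in its interior, for instance an arbitrarily large box.
Along a bi-infinite orbit of $G$ in $\calZ$, the coordinate $Z_0$ is bounded and has increments $w\ge Z_0^2$.
It is thus monotone and tends to zero in both time directions, which forces $w\equiv0$.
Hence $\Lambda=\mathcal T$.
Since $\nabla w=0$ on $\mathcal T$, the required invertibility holds.
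Finally, $E=dw+\|\rho\|^2\le(d+1)w$, so \eqref{eq:diss} holds with $V=-(d+1)Z_0$.
Assumptions~\ref{asm:prior}--\ref{asm:qp} are therefore satisfied.
For this system, enlarging the operating region does not change the exponents.

\subsection{An attracting torus}

Take $\lambda_0=1/2$ and $w=-s^\top\rho/(4d)$, where $s_j:=\operatorname{Re}(\lambda_jZ_j)$ for $1\le j\le d$.
Under $G$,
\[
\rho^+=\Big(I-\frac{ss^\top}{2d}\Big)\rho+O(\|\rho\|^2),\qquad Z_0^+=\tfrac12Z_0+O(\|\rho\|).
\]
On $\mathcal T$ we have $\|s\|^2\le d$, so the symmetric matrix above has its eigenvalues in $[1/2,1]$.
The linearization in the coordinates $\rho$, $Z_0$, and $\arg Z_j$ is block triangular, and hence invertible.

The matrix strictly shortens $\rho$ unless $s^\top\rho=0$, in which case it fixes $\rho$.
If $s^\top\rho=0$ at $2d$ consecutive times, then $\rho=0$, because the Vandermonde matrix of the numbers $\lambda_j,\bar\lambda_j$, $1\le j\le d$, is nonsingular.
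By compactness, the product of $2d$ consecutive matrices is a uniform contraction.
The past outputs vanish after $n$ steps, so $\mathcal T$ is locally exponentially attracting.
Thus \eqref{eq:attr} holds with $\Lambda=\mathcal T$ when $\calZ$ is a small compact neighborhood of $\mathcal T$, and Theorem~\ref{thm:alg} applies as well.

\section{Conclusion}\label{sec:concl}

Under a Mat\'ern prior and a controllability assumption, the data needed to hold the output in a band are governed by the trajectory in that band that is cheapest to cover.
Reference selection lets an inverse learning-based controller follow such a trajectory.
It lowers the exponent $d/\nu$ of the exact zero-output motion to at most $d/\max\{\nu,d\}$ for volume-preserving zero dynamics, and to $d/\max\{\nu,d+1\}$ for almost all quasi-periodic ones.

The results concern noise-free data and the dependence on $\delta$.
The constants may grow exponentially with the model order, and we have not analyzed the computational cost of checking \eqref{eq:test}.
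For general volume-preserving zero dynamics, it remains open whether a dataset of the size in Theorem~\ref{thm:vol} can be found with a comparable number of experiments.

\end{document}
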